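# MAXIMIZING TRAVELING SALESMAN PROBLEM FOR MATRICES WITH FORBIDDEN PATTERNS: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(n,\mathcal F)$ be the class of non-negative rational $n\times n$ matrices whose non-zero entries contain no pattern from a fixed family $\mathcal F$, rows and columns being permuted independently. We determine the complexity of the maximizing traveling salesman problem (MTSP) on $M(n,\mathcal F)$ for every $\mathcal F$. If some member of $\mathcal F$ is contained in a direct sum of $3\times3$ bidiagonal patterns, the MTSP can be solved exactly in deterministic polynomial time. Otherwise it is NP-hard to approximate within some constant relative error, even for $0/1$ matrices. For finite $\mathcal F$ we obtain a similar dichotomy for the traveling salesman problem in weighted digraphs whose adjacency matrices avoid $\mathcal F$.

## 1. Introduction

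The input of the maximizing traveling salesman problem (MTSP) is an $n\times n$ matrix $W=[w_{ij}]$ of non-negative rationals, not necessarily symmetric. The goal is a cyclic permutation $\pi$ maximizing $\sum_i w_{i\pi(i)}$. Blokh and Gutin [3] solved it in linear time for the class $M(n)$ of matrices vanishing outside the two diagonals next to the main one. Their hypothesis concerns only the positions of the non-zero entries. We ask which hypotheses of this kind make the problem easy, and answer the question for all classes defined by forbidden submatrices.

A *pattern* is a $0/1$ matrix. A matrix *contains* a pattern $F$ if one of its submatrices, after independent permutations of rows and columns, is non-zero wherever $F$ has a one. Let $M(n,\mathcal F)$ consist of the non-negative $n\times n$ matrices containing no member of $\mathcal F$. The pattern

$$\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}$$

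is called a *staircase*.

Our main result, Theorem 3, says that staircases are the only obstacle. Fix any family $\mathcal F$, finite or not. If some member of $\mathcal F$ is contained in a direct sum of staircases, the MTSP for $M(n,\mathcal F)$ is solvable in polynomial time. Otherwise it has no polynomial approximation scheme unless P = NP. For example, take a block diagonal matrix and permute its columns arbitrarily. The problem is easy if every block has at most two rows or at most two columns, and hard for $3\times3$ bidiagonal blocks.

Theorem 6 treats the traveling salesman problem in a digraph with arbitrary rational arc weights, for finite $\mathcal F$. Here the obstacles are cycles of length at least eight in the bipartite graph of rows and columns. In particular, weighted instances whose adjacency matrix is a column permutation of a direct sum of $3\times3$ blocks are solvable in polynomial time.

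Solvable cases are surveyed in [2, 5]. Besides $M(n)$, they include triangular matrices [16] and the matrices of Gilmore and Gomory [12], for which an optimal assignment is patched into a tour by transpositions. On the negative side, Plesník [18] proved that Hamiltonicity is NP-complete for digraphs with in- and out-degrees at most two. We know of no earlier published classification for the classes studied here.

Both algorithms rest on a general form of patching (Theorem 1): one can optimally choose one transposition from each of several lists so that the product is cyclic. Expressing cyclicity as non-singularity of a matrix is an idea of Cohn and Lempel [6], and skew-symmetric matrices of this kind are due to Bouchet [4]. It leads to a weighted linear delta-matroid parity problem. The published algorithms known to us cover the unweighted case [11] (see also [10]) and the weighted case for matroids [13], or are randomized and pseudo-polynomial [15]. We therefore prove the version we need in Section 6.

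Classes such as $M(n)$ and the triangular matrices depend on which row and column belong to the same city, and are outside our classification. Our running times are polynomial in the binary length of the input, with degree depending on $\mathcal F$.

## 2. Notation and Definitions

Rows and columns are called *lines*. The *support* $S[W]$ is the bipartite graph on the lines of $W$ in which row $i$ is adjacent to column $j$ if $w_{ij}\ne0$. This edge is identified with the arc $(i,j)$ between cities and has weight $w_{ij}$. The components of $S[W]$ are its *blocks*. Containing a pattern means containing its support as a subgraph, with rows mapped to rows. Thus a staircase is a path with six vertices.

A *tour* is a cyclic permutation, viewed as a set of arcs. A *path cover* is a matching of $S[W]$ whose arcs form no directed cycle or loop. Every path cover extends to a tour of at least the same weight. Conversely, the positive arcs of a tour form a path cover unless the whole tour lies in $S[W]$.

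Permutations are composed from right to left. A *list* is a set of transpositions, possibly together with the identity $\mathrm{id}$, each member having a rational weight of either sign. A *selection* from lists $L_1,\dots,L_m$ is a choice of $\tau_i\in L_i$ for all $i$. Its *product* is $\tau_1\cdots\tau_m$, and its *value* is the sum of the chosen weights.

## 3. Products of transpositions

**Theorem 1.** *Given a permutation $\pi$ of $\{1,\dots,n\}$ and lists $L_1,\dots,L_m$, one can find in polynomial time a selection of maximum value for which $\pi\tau_1\cdots\tau_m$ is cyclic, or decide that there is none.*

We deduce this from the next lemma, which is proved in Section 6.

**Lemma 2.** *Let $K$ be a skew-symmetric matrix of even order $k$ over $GF(p)$, where $p\ge k+3$ is prime. Let $H$ be a graph on the indices of $K$ with integer edge weights. Call a matching of $H$ feasible if the principal submatrix of $K$ on the uncovered indices is non-singular (or empty). One can find a feasible matching of maximum weight, or decide that there is none, in polynomial time.*

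**Proof of Theorem 1:** We may assume that the weights are integers. Writing $\pi$ as a product of transpositions and making each a one-element list of weight zero, we may also assume $\pi=\mathrm{id}$.

Number all occurrences of transpositions $t_1,\dots,t_M$, list by list. For $t_j=(a\,b)$ put $v_j=e_a-e_b$. Over $GF(p)$, $p$ odd, $t_j$ acts on vectors by $x\mapsto x-\langle v_j,x\rangle v_j$. Let $J\subseteq\{1,\dots,M\}$, and let all sums below run over $J$. Applying the $t_j$, $j\in J$, in increasing order sends $x$ to $x-\sum y_jv_j$, where

$$y_j+\sum_{i<j}\langle v_j,v_i\rangle y_i=\langle v_j,x\rangle\qquad(j\in J).\tag{1}$$

So $x$ is fixed exactly when $\sum y_iv_i=0$. This equation gives $2y_j+\sum_{i\ne j}\langle v_j,v_i\rangle y_i=0$, and in its presence (1) is equivalent to

$$\sum_i\operatorname{sign}(j-i)\langle v_j,v_i\rangle y_i-\langle v_j,2x\rangle=0\qquad(j\in J).$$

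Let $K_0$ have one index $j$ for every $t_j$ and one index $a$ for each of the first $n-1$ coordinates. Its entries are $\operatorname{sign}(j-i)\langle v_j,v_i\rangle$ at $(j,i)$, $-v_j(a)$ at $(j,a)$, $v_j(a)$ at $(a,j)$, and zero elsewhere. It is skew-symmetric. The coordinates of $\sum y_iv_i$ always sum to zero. Hence the kernel of the principal submatrix on $J$ and the coordinate indices consists of the vectors $(y,2x)$ with $x$ fixed, $x_n=0$, and $y$ given by (1). Fixed vectors are those constant on cycles. Thus this submatrix is non-singular exactly when the product of the $t_j$, $j\in J$, is cyclic. (Reversing the product only inverts it.)

Now add a new index $j'$ for each $t_j$ and a new index for each list. In $H$, join $j'$ to $j$ with weight zero, and to its list with the weight of $t_j$. Join any two lists containing $\mathrm{id}$, with the sum of their two weights of $\mathrm{id}$. If the number of indices is odd, add one more and join it to every list containing $\mathrm{id}$, with the weight of that $\mathrm{id}$. Extend $K_0$ by zeros to $K$, and choose a prime $p$ as in Lemma 2.

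A feasible matching covers all new indices. It leaves $j$ uncovered exactly when it matches $j'$ to its list. So it describes a selection with cyclic product, whose value is the weight of the matching. Conversely, such a selection gives a non-singular submatrix, necessarily of even order. The lists choosing $\mathrm{id}$, with the extra index if present, are then even in number and can be paired off. Lemma 2 completes the proof. □

## 4. Matrices from $M(n,\mathcal F)$

**Theorem 3.** *Let $\mathcal F$ be a fixed family of patterns.*

*(i) If some member of $\mathcal F$ is contained in a direct sum of staircases, the MTSP for $M(n,\mathcal F)$ is solvable in polynomial time.*

*(ii) Otherwise it is NP-hard to find a tour with relative error at most $\varepsilon_0$, even for the $0/1$ matrices in $M(n,\mathcal F)$. Here $\varepsilon_0>0$ is an absolute constant.*

The theorem will follow from two lemmas.

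**Lemma 4.** *The MTSP is solvable in polynomial time for matrices containing no staircase.*

**Proof:** A block which is a tree has diameter at most four. Any other block has a 4-cycle, say with rows $r,s$ and columns $x,y$. If $r$ and $x$ both had neighbours $x'$ and $r'$ outside the cycle, then $x'rysxr'$ would be a staircase. So, up to symmetry, only $r$ and $s$ have outside neighbours. If such a neighbour $x'$ of $r$ met a third row $r'$, then $r'x'rxsy$ would be a staircase. Hence a block which is not a tree has exactly two rows or exactly two columns.

*Tours inside the support.* These are perfect matchings of $S[W]$. A tree has at most one perfect matching, and any other block has one only if it is a 4-cycle. Fix a perfect matching $\pi$, if there is one. Give each 4-cycle with rows $r,s$ the list $\{\mathrm{id},(r\,s)\}$, weighted by its two perfect matchings. Theorem 1 finds the best such tour. It remains to find a heaviest path cover.

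*Reduction to trees and 4-cycles.* Consider a block with two rows $r,s$. If row $r$ has at least three positive entries, let $d$ be the third largest, and replace each entry $w$ of this row by $\max(w-d,0)$. Every path cover loses at most $d$.

Conversely, take a path cover of the new matrix. If it uses row $r$, it gains $d$ in the old matrix. If not, city $r$ ends a path, possibly a trivial one. Among the three largest old entries of row $r$, at most one is in a column used by $s$, and at most one closes this path. Adding a remaining one gains at least $d$. So it suffices to solve the new instance. Treat $s$ in the same way, and two-column blocks symmetrically. Now every block is a 4-cycle or a tree of diameter at most four.

*Lists for a block.* We use permutations $\sigma$ of the $2n$ lines. Call $(i,j)$ an *arc of $\sigma$* if $\sigma$ sends row $i$ to column $j$. For each block we construct lists on its lines such that

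(A) the value of a selection is at most the total weight of the arcs of its product;

(B) every matching of the block is the arc set of a selection attaining equality in (A).

Let the block be a tree, and let $z$ be a vertex within distance two of all others. Each neighbour $b$ of $z$ gets a list consisting of $\mathrm{id}$, of weight zero, and the transpositions $(b\,a)$, of weight $w(ba)$, for its neighbours $a\ne z$. Let $m_b$ be the largest weight in this list. The list of $z$ consists of $\mathrm{id}$, of weight zero, and all $(z\,b)$, of weight $w(zb)-m_b$. Put it first if $z$ is a row, and last otherwise.

Each chosen transposition then gives its own edge as an arc, with one exception: if both $(z\,b)$ and $(b\,a)$ are chosen, they give only the arc $zb$. As $w(ba)\le m_b$, (A) holds. For (B), choose a heaviest member of the list of $b$ whenever the matching contains $zb$.

Let the block be a 4-cycle with rows $r,s$ and columns $x,y$, where $rx$ is a lightest edge. Use the product $\tau_1\,(r\,x)(s\,y)\,\tau_2\,\tau_3$. The two fixed factors have weight zero, and the other lists are as follows.

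| Factor | Members | Respective weights |
|---|---|---|
| $\tau_1$ | $\mathrm{id},\ (s\,x)$ | $0,\ -w(sx)$ |
| $\tau_2$ | $\mathrm{id},\ (r\,s),\ (r\,x),\ (s\,y)$ | $w(rx)+w(sy),\ w(ry)+w(sx),\ w(sy),\ w(rx)$ |
| $\tau_3$ | $\mathrm{id},\ (r\,x)$ | $0,\ -w(ry)$ |

With $\tau_1=\tau_3=\mathrm{id}$ we get the arc sets $\{rx,sy\}$, $\{ry,sx\}$, $\{sy\}$, $\{rx\}$ with their exact weights. With $\tau_2=(r\,s)$, a non-trivial $\tau_1$ removes $sx$ and a non-trivial $\tau_3$ removes $ry$, again with exact weights. This proves (B). In every other selection at least $w(rx)$ is subtracted. If $\tau_2=(s\,y)$, the value is at most zero. Otherwise $sy$ is an arc and the value is at most $w(sy)$. This proves (A).

*Joining the paths.* Let $\sigma$ be the product of the selections in all blocks. Let $\theta$ exchange row $i$ with column $i$ for all $i$. The cycles formed by the arcs of $\sigma$ are exactly the cycles of $\theta\sigma$ consisting of rows only. They survive in $\eta\theta\sigma$ for every permutation $\eta$ of the columns. If there are none, choose one column in each cycle of $\theta\sigma$ and let $\eta$ permute these cyclically. Then $\eta\theta\sigma$ is cyclic.

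Every $\eta$ is the product of a selection from the lists $\{\mathrm{id},(1\,j),\dots,(j-1\ j)\}$, $j=2,\dots,n$, on the columns. Write $\theta$ with one-element lists, and give all these new lists zero weights. By (A) and (B), a best selection making $\eta\theta\sigma$ cyclic yields a heaviest path cover. Theorem 1 finds it. □

**Lemma 5.** *For some $\varepsilon_0>0$, it is NP-hard to solve the MTSP with relative error at most $\varepsilon_0$ for $0/1$ matrices all of whose blocks are staircases.*

**Proof:** Let $G$ be a cubic graph with $N$ vertices and independence number $\alpha$. Order its edges. The cities are the pairs $(v,e)$ with $v$ an end of $e$. Let $e_1<e_2<e_3$ be the edges at $v$, with other ends $u_1,u_2,u_3$. Give weight one to the arcs

$$(v,e_i)\to(u_i,e_i)\quad(i=1,2,3),\qquad (v,e_{i+1})\to(u_i,e_i)\quad(i=1,2),$$

and weight zero to all others. The five arcs defined by $v$ form a block, which is a staircase. Arcs of the first kind preserve the edge, and arcs of the second kind decrease it. So the only cycles of positive arcs are the 2-cycles $(v,e)\to(u,e)\to(v,e)$.

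A matching has at most three edges in a block, with equality only for the three arcs of the first kind. In a path cover, the vertices whose blocks attain equality are therefore independent. Conversely, given an independent set, take the arcs of the first kind at its vertices and those of the second kind elsewhere. Thus the optimum is $2N+\alpha$.

Since $\alpha\ge N/4$, a tour with relative error $\varepsilon$ yields an independent set of size at least $(1-9\varepsilon)\alpha$. Finding one is NP-hard for small fixed $\varepsilon$ [1]. □

**Proof of Theorem 3:** In case (ii) the matrices of Lemma 5 belong to $M(n,\mathcal F)$.

In case (i) there is a constant $k$ such that no support has $k$ disjoint staircases. The set $Z$ of lines in a maximal collection of disjoint staircases has fewer than $6k$ elements and meets every staircase. Enumerate the at most $(n+1)^{6k}$ matchings $\nu$ of $S[W]$ all of whose edges meet $Z$. For each, replace by zero every entry outside $\nu$ which lies in a line of $Z$ or in a line covered by $\nu$. No staircase remains, so Lemma 4 applies. No tour gains weight, and for one choice of $\nu$ an optimal tour keeps its weight. □

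The pattern of $M(n)$ contains at least $\lfloor n/6\rfloor$ disjoint staircases, and adding cities with zero lines does not affect the proof of Lemma 5. Hence even the $0/1$ matrices of $M(n)$ become hard to approximate once their columns may be permuted.

## 5. Matrices from $D(n,\mathcal F)$

We now allow arbitrary rational entries together with $-\infty$, which marks a missing arc. In this section the support consists of the *finite* entries. Let $D(n,\mathcal F)$ be the class of such matrices whose support contains no member of $\mathcal F$. We seek a heaviest tour in the support. Changing the signs of the finite entries gives the minimizing problem.

**Theorem 6.** *Let $\mathcal F$ be a fixed finite family of patterns. Suppose that for every $\ell\ge4$ some member of $\mathcal F$ is contained in a disjoint union of cycles of length $2\ell$. Then the problem for $D(n,\mathcal F)$ is solvable in polynomial time. Otherwise it is NP-complete to decide whether the support contains a tour.*

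**Lemma 7.** *A heaviest tour can be found in polynomial time if the support has no cycle of length at least eight.*

**Proof:** We may assume that the support has a perfect matching, and delete all edges lying in none. A *theta* consists of a row $u$, a column $v$, internally disjoint paths $ua_ib_iv$ ($1\le i\le m$, $m\ge0$), and possibly the edge $uv$. We claim that every block is a theta or has exactly three rows. This is clear for at most two rows.

Call a connected bipartite graph *elementary* if each edge lies in a perfect matching. We use two facts [17, Section 4.1]. Deleting a row and a column from an elementary graph leaves a graph with a perfect matching. An elementary graph $G$ other than an edge is 2-connected, and arises from a smaller elementary graph $G'$ by adding an *ear*, that is, an odd path with new inner vertices joining a row $x$ to a column $y$.

Let $G$ have at least four rows. If the ear is one edge, then by induction $G'$ is a theta with $m\ge3$. The ear must be $uv$, since an edge such as $a_1b_2$ creates the 8-cycle $ua_2b_2a_1b_1vb_3a_3$.

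Suppose the ear is longer. Then $G'$ is not an edge, as $G$ would be a long cycle. So each vertex of $G'$ lies on an $x$–$y$ path in $G'$. It follows that the ear has length three and all such paths have length at most three. Hence every vertex of $G'-x-y$ is adjacent to $x$ or $y$, and $G'-x-y$ has no path with three edges. As it has a perfect matching, it has no other edges. So $G$ is a theta, and the claim holds.

In each block we now choose a bijection $\beta$ from rows to columns and some lists on the rows. Together the bijections form the permutation $\pi$ of Theorem 1.

In a theta let $\beta(u)=v$ and $\beta(b_i)=a_i$. The perfect matchings are the maps $\beta\,(u\,b_i)$, and also $\beta$ if $uv$ is an edge. One list describes them with their weights.

In a block with three rows, split the six bijections into their two parity classes and *keep* the two heaviest of each. Fix the arcs of a cyclic permutation outside the block. Exactly two bijections complete them to a cyclic permutation, and they have the same parity. So a best completion is always kept.

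Let $\delta$ be the lightest kept bijection and $\beta$ the other kept one of its parity. The remaining two differ from $\beta$ by transpositions. One list describes these three with their weights, omitting those of weight $-\infty$. If $w(\delta)$ is finite, let $\sigma$ be the heaviest of the three, and allow an additional right factor $g=\sigma^{-1}\delta$ of weight $w(\delta)-w(\sigma)$. If $g$ is a transposition, this is the list $\{\mathrm{id},g\}$. If $g=tt'$ is a 3-cycle, use the lists $\{t\}$ and $\{t,t'\}$, placing the weight on $t'$.

Every kept bijection of finite weight is obtained with its exact weight. A selection using $g$ has value at most $w(\delta)$ in this block, so its bijection can be replaced by a kept completion of weight at least that value. Apply Theorem 1 and make these replacements one block at a time. The result is a heaviest tour. □

**Lemma 8.** *For each $\ell\ge4$, it is NP-complete to decide whether a support consisting of disjoint cycles of length $2\ell$ contains a tour.*

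**Proof:** A *switch* consists of disjoint $2\ell$-cycles and some *links*, each leading from a column to a row, with no line in two links. Unlinked rows are *inputs* and unlinked columns are *outputs*. Choose a perfect matching in each cycle and direct it from rows to columns. The choice is a *state* if it forms no directed cycle with the links. A state maps inputs bijectively to outputs.

Our switches have exactly two states $\sigma_0,\sigma_1$. The *type* of a switch is the cycle type of $\sigma_0^{-1}\sigma_1$. Along a cycle of length $p$ of this permutation, write $\sigma_0(r_i)=c_i$ and $\sigma_1(r_i)=c_{i+1}$, with $i$ modulo $p$. A single $2\ell$-cycle has type $(\ell)$.

*Cutting.* In a cycle of length $p+q+1$, with $p,q\ge1$, link $c_0$ to $r_p$. Both states survive, and the cycle splits into $(r_0,\dots,r_{p-1})$ and $(r_{p+1},\dots,r_{p+q})$. A cycle of length one can be removed by linking its output to any other input.

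*Gluing.* Take two switches of type $(p)$, $p\ge4$, labelled $r_i,c_i$ and $s_i,d_i$. Link $c_1$ to $s_0$, $c_2$ to $s_1$, and $d_1$ to $r_1$. The pairs of states $(0,1)$ and $(1,0)$ create the cycles $r_1c_1s_0d_1$ and $r_1c_2s_1d_1$. In $(0,0)$ all three links lie on a path from $r_2$ to $d_0$, and in $(1,1)$ on a path from $r_0$ to $d_2$. So there are two states, and $\sigma_0^{-1}\sigma_1=(r_2,\dots,r_{p-1},r_0,s_2,\dots,s_{p-1})$. The type is $(2p-3)$.

Three gluings give type $(8\ell-21)$, where $8\ell-21$ is odd and at least 11. Cutting with $q=1$ reduces this to $(11)$. Three more cuts give $(2,8)$, $(2,2,5)$ and $(2,2,2,2)$. Regard each of the four 2-cycles as a *crossing* with an upper and a lower track. The tracks run straight in state 0 and are exchanged in state 1.

Exact cover by 4-element sets is NP-complete, as one sees by duplicating a coordinate in three-dimensional matching [8]. We may assume that every element lies in some set. Take a switch of type $(2,2,2,2)$ for each set, and assign its crossings to the four elements. For each element, link the upper tracks of its crossings in a sequence, and link the lower tracks in the reverse order into a closed ring. Link the upper sequences of all elements cyclically. Every line is now linked, and we make each link a city.

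If no crossing of an element is exchanged, its ring is a subtour. If at least two are exchanged, the tracks between two consecutive ones form a subtour. If exactly one is exchanged, the upper sequence absorbs the whole ring. Thus tours correspond to exact covers. □

**Proof of Theorem 6:** If the condition fails for some $\ell$, apply Lemma 8. Otherwise let $s\ge4$ bound the number of lines of the members of $\mathcal F$. Taking $\ell=s$ shows that some member is a disjoint union of paths. This member is contained in every cycle of length at least $2s$, so all cycles of our supports are shorter.

For each $\ell\ge4$, a support has fewer than $s$ disjoint $2\ell$-cycles. A maximal collection of disjoint cycles of length at least eight therefore has at most $2s^3$ lines, and can be found by enumeration. Try all choices of one entry in each of these lines, delete their other entries, and apply Lemma 7. □

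## 6. Proof of Lemma 2

As in [13], we view the optimum as the degree of a Pfaffian. We improve a numerical substitution step by step, in the spirit of [9], and scale the weights, as in [7]. The numbers $\rho$ below play the role of nested odd sets in matching duality.

Put $N=k+1\ge3$ and $V=\{1,\dots,N\}$. A *pair* is a two-element subset of $V$, listed in increasing order when order matters. Let $X$ be the skew-symmetric matrix of indeterminates $x_e$ on the first $k$ indices. The monomials of $\operatorname{Pf}(K+X)$ are the products $x^\mu$ over the matchings $\mu$ that leave a non-singular submatrix of $K$. Give each pair outside $H$ a weight less than $-N$ times the largest absolute edge weight. It then suffices to compute the largest weight of a monomial. An optimal matching is recovered by deleting edges as long as the optimum is unchanged.

**Degrees.** We work over $GF(p)(t)$, with the usual degree and $\deg0=-\infty$. For real weights $a$ on the pairs and a polynomial $P=\sum c_\mu x^\mu$, put

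$$\deg_aP=\max_\mu\,(\deg c_\mu+a(\mu)).$$

This degree is additive on products and extends to rational functions. If $\deg\xi_e\le a_e$ for all $e$, then $\deg P(\xi)\le\deg_aP$, and translating the variables by $\xi$ preserves $\deg_a$.

**Frames.** A *frame* is a skew-symmetric matrix $B$ on $\{0\}\cup V$ with all $z_i=B_{0i}$, $i\in V$, non-zero. For a sequence $U$ of odd length in $V$, let $B[U]$ be the Pfaffian of the submatrix indexed by $0,U$ in this order. It vanishes if $U$ has a repetition. Put

$$F_i(y)=\sum_\mu B[i,\mu]\,y^\mu\qquad(i\in V),$$

where $\mu$ runs over all matchings on $V$. Then $F_i(0)=z_i$. The frame is *tight* for $a$ if $\deg_aF_i=\deg z_i$ for all $i$.

For a pair $e=uv$ and a scalar $\lambda\neq0$, there is a matrix $B'$ with

$$B'[U]=B[U]+\lambda B[U,u,v]\quad\text{for all }U.\tag{2}$$

Indeed, adding a multiple of row and column $0$ to row and column $v$ changes no $B[U]$, so we may assume $B_{uv}=0$. Put $B'_{ij}=B_{ij}+\lambda(B_{iv}B_{ju}-B_{iu}B_{jv})$. In the submatrix indexed by $0,U,u,v$, replace the entry joining the last two indices by $1/\lambda$. Its Pfaffian becomes $B[U,u,v]+B[U]/\lambda$. Taking the Schur complement of the last two indices shows that it also equals $B'[U]/\lambda$. We call the passage to $B'$ a *shift*. It replaces $y_e$ by $y_e+\lambda$ in every $F_i$.

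Identify elements of $V$ with unit vectors. Let $\omega$ be the alternating form with matrix $[B_{ij}/(z_iz_j)]_{i,j\in V}$, restricted to vectors of coordinate sum zero. For pairs $e=uv$ and $f=u'v'$, write $\omega(e,f)=\omega(v-u,v'-u')$. Row and column operations give

$$B[U]=\Psi(U)\prod_{u\in U}z_u,\qquad \Psi(u_0,\dots,u_{2r})=\operatorname{Pf}\big[\omega(u_a-u_0,\,u_b-u_0)\big]_{a,b=1}^{2r}.\tag{3}$$

So $z$ and $\omega$ determine all $F_i$. With $\alpha_{uv}=a_{uv}+\deg z_u+\deg z_v$, tightness for $a$ says that

$$\deg\Psi(i,\mu)+\alpha(\mu)\le0\quad\text{for all }i\text{ and all matchings }\mu.\tag{4}$$

**Lemma 9.** *Let $\alpha_e\in\mathbb R\cup\{-\infty\}$. Condition (4) holds if and only if there are reals $\rho_e\le-\alpha_e$ such that, for all pairs $e,f$ and every pair $g\subseteq e\cup f$,*

$$\rho_g\le\max(\rho_e,\rho_f)\ \text{ if }e\cap f\ne\emptyset,\qquad\text{and}\qquad \rho_g\le\rho_e+\rho_f-\deg\omega(e,f).\tag{5}$$

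*Moreover, suppose that (4) holds, $q\ge0$, and an alternating form $\tilde\omega$ satisfies $\deg(\tilde\omega-\omega)(e,f)\le\deg\omega(e,f)-q$ for all $e,f$. Then $\deg(\tilde\Psi-\Psi)(i,\mu)+\alpha(\mu)\le-q$ for all $i,\mu$.*

**Proof:** Assume (4). Since it involves only $\omega$, take all $z_i=1$. Replace infinite values of $\alpha$ by reals small enough to preserve (4), and choose $\Lambda\ge\max\alpha_e$. Raise each $\alpha_e$ in turn until it reaches $\Lambda$ or an inequality (4) with $e\in\mu$ becomes an equality. Put $\rho=-\alpha$.

Shift every pair $e$ by an indeterminate $y_e$. The resulting frame has $B^y[U]=\sum_\mu\Psi(U,\mu)y^\mu$. By (4), $\deg_\alpha B^y[i]=0$ and

$$\deg_\alpha\Psi^y(i,e)\le\rho_e,\qquad\deg_\alpha\Psi^y(i,e,f)\le\rho_e+\rho_f.\tag{6}$$

If $\rho_e>-\Lambda$, the first inequality is an equality for some $i$. For $e=uv$ we have $\Psi^y(i,e)=\omega^y(u-i,v-u)$, and every $\omega^y(e,f)$ is a difference of two such values. Hence

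$$\rho_e=\max\big(-\Lambda,\ \max_f\deg_\alpha\omega^y(e,f)\big).$$

The first part of (5) follows by linearity of $\omega^y$.

Next we show that $\rho_g+\deg_\alpha\omega^y(e,f)\le\rho_e+\rho_f$. This is clear if $\rho_g\le\max(\rho_e,\rho_f)$. Otherwise we may write $e=\{u,v\}$, $f=\{u',v'\}$, $g=\{u,u'\}$, and choose $i$ with $\deg_\alpha\omega^y(u-i,u'-i)=\rho_g$. Up to sign, $\Psi^y(i,e,f)$ is the Pfaffian of $\omega^y$ on the vectors $u-i,\ v-u,\ u'-i,\ v'-u'$. One of its three terms is $\pm\omega^y(u-i,u'-i)\,\omega^y(e,f)$, and the other two have degree at most $\rho_e+\rho_f$. So (6) gives the inequality.

Finally, $\omega^y(e,f)$ is a polynomial divided by $\prod_iB^y[i]$, which has degree zero and equals one at $y=0$. Therefore $\deg\omega(e,f)\le\deg_\alpha\omega^y(e,f)$, and (5) holds.

Conversely, assume (5). Let $U$ consist of the vertices of $\mu$ and one further vertex $i$. Take a minimum spanning tree on $U$ with respect to $\rho$. By a unimodular change of basis, $\Psi(U)=\pm\operatorname{Pf}[\omega(e,f)]$, where $e,f$ run over the tree edges. A term of this Pfaffian divides the tree edges into $|\mu|$ couples $\{e,f\}$. By (5), its degree is at most

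$$\sum_{\{e,f\}}\Big(\rho_e+\rho_f-\max_{g\subseteq e\cup f}\rho_g\Big).\tag{7}$$

We claim that (7) is at most $\rho(\mu)$. Both expressions have $|\mu|$ summands when these are counted with signs. So it suffices to compare, for each real $\theta$, the signed numbers of summands exceeding $\theta$.

By (5), the pairs with $\rho\le\theta$ define an equivalence relation on $U$. Let it have $c$ classes, $o$ of them of odd size. Call a pair *short* if it lies in a class, and *long* otherwise. The tree induces a spanning tree on each class and has $c-1$ long edges. Let $\ell$ couples consist of two long edges, and let $s$ couples consist of short edges from different classes. The signed count for (7) is $\ell-s$.

Each class of even size has an odd number of tree edges, so one of them is coupled with an edge outside the class. Thus $c-o\le(c-1-2\ell)+2s$, that is, $\ell-s\le(o-1)/2$. Since $\mu$ covers all of $U$ except $i$, it has at least $(o-1)/2$ long edges. This proves the claim, and hence (4).

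When $\omega$ is replaced by $\tilde\omega$, each term of the Pfaffian changes by a quantity of degree at most (7) minus $q$. This proves the last assertion. □

**Lemma 10.** *Given the numbers $\deg\omega(e,f)$ and $\alpha_e\in\mathbb Z\cup\{-\infty\}$, condition (4) can be tested in polynomial time.*

**Proof:** We may assume $\omega\ne0$. Put $R=\max\deg\omega(e,f)$. A solution of (5) has $\rho_e,\rho_f\ge\deg\omega(e,f)$, as is seen by taking $g=f$ and $g=e$. It follows that $\min(\rho,R)$ is also a solution.

Start with $\rho_e=\min(-\alpha_e,R)$. In each round, simultaneously lower every $\rho_g$ to the least of its current value and the right-hand sides in (5). If a round changes nothing, we have a solution.

Suppose that a solution exists. The iterates stay above its truncation at $R$, so every right-hand side is at least $\max(\rho_e,\rho_f)$. A change in a later round is caused by a change in the preceding round. Hence the least newly assigned value does not decrease from round to round, and a variable receiving it never changes again (compare [14]). So at most $\binom N2$ rounds make changes, and we reject if more do. All numbers have polynomial length. □

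We store Laurent polynomials in $t$ as lists of terms, with binary exponents. To keep these lists short, we *round* a frame with precision $q$ as follows.

To truncate a rational function $h$ means to keep the terms of degree greater than $\deg h-q$ in its expansion in descending powers of $t$. Truncate every $z_i$. The maps $\omega\mapsto\omega(e,f)$ are linear functionals with coefficients in $GF(p)$, and they determine $\omega$. Scan them in non-decreasing order of $\deg\omega(e,f)$ and choose a basis greedily. Define $\tilde\omega$ by truncating the values of the basis functionals. Each $\tilde\omega(e,f)$ then has at most $N^2q$ terms.

**Lemma 11.** *Suppose that $\deg_aF_i\le\deg z_i+\gamma$ for all $i$. After rounding with precision $q\ge1$, the degrees of the $z_i$ are unchanged, and*

$$\deg_a(\tilde F_i-F_i)\le\deg z_i+\gamma N/2-q.$$

**Proof:** Each functional is a combination, over $GF(p)$, of basis functionals whose values have no greater degree. So $\deg(\tilde\omega-\omega)(e,f)\le\deg\omega(e,f)-q$. The frame is tight for the weights $a_e-\gamma$, and we apply the last part of Lemma 9 to them. Every product of the $z_i$ changes by a factor $1+h$ with $\deg h\le-q$. The bound now follows from (3) and $|\mu|\le N/2$. □

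**Proof of Lemma 2:** Let $M_0$ be the direct sum of $k/2$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The initial frame has all $z_i=1$, agrees with $M_0$ on $\{1,\dots,k\}$, and has $B_{iN}=0$ for $i\in V$. Expansion of the Pfaffian gives $F_N(y)=\operatorname{Pf}(M_0+Y)$. Put $\xi=M_0-K$, extended by zeros to $V$, and define once and for all $P_i(x)=F_i(x-\xi)$. These polynomials are non-zero, their coefficients lie in $GF(p)$, and $P_N=\operatorname{Pf}(K+X)$. We must compute $\deg_wP_N$ for the given weights $w$.

We proceed in phases, using the given weights divided by decreasing powers of two and rounded towards zero. The first weight vector is zero. Consecutive vectors $w^\circ,w$ satisfy $|w_e-2w^\circ_e|\le1$.

We maintain a frame and a point $\xi$. Write $Q_i(x)=F_i(x-\xi)$, so that $Q_i(\xi)=z_i$. For the current weights $w$ put $d_i=\deg_wP_i$. Throughout a phase we shall have

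$$\deg\xi_e\le w_e+1,\qquad\deg_w(Q_i-P_i)\le d_i-N^2,\qquad\deg z_i\ge d_i-N^2/2.\tag{8}$$

At its end each $\xi_e$ will be a constant multiple of $t^{w_e}$, and the frame will be tight for $w$. Then $\deg z_i=\deg_wF_i=\deg_wQ_i=d_i$. All this holds initially for $w=0$, and after the last phase $\deg z_N$ is the answer.

*Starting a phase.* Replace $t$ by $t^2$ in the frame and in $\xi$. This does not change $P_i$. Now $\deg z_i=\deg_{2w^\circ}P_i$ and $\deg_{2w^\circ}(Q_i-P_i)\le\deg z_i-2N^2$. Passing from $2w^\circ$ to $w$ changes the degree of each of our polynomials by at most $N/2$. So (8) holds, and in fact $\deg z_i\ge d_i-N/2$.

*Resetting a pair $e$.* As a function of $\xi_e$ alone, $z_i$ has the form $A_i+C_i\xi_e$, with coefficients available from (2). Choose $c\in GF(p)$ such that $ct^{w_e}\ne\xi_e$ and

$$\deg(A_i+C_i\,ct^{w_e})=\max(\deg A_i,\ \deg C_i+w_e)\quad\text{for all }i.$$

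At most $N+1<p$ values are excluded. Move $\xi_e$ to $ct^{w_e}$ and shift the frame by the same amount, which leaves every $Q_i$ unchanged. Then round with $q=2N^3$.

A reset lowers each $\deg z_i$ by at most one, and lowers none if $\deg\xi_e\le w_e$ beforehand. The rounding preserves (8). To see this, put $a_e=w_e+1$. Then

$$\deg z_i\le\deg_aF_i=\deg_aQ_i\le d_i+N/2,$$

so Lemma 11 applies with $\gamma=N^2$. It shows that $Q_i$ changes by a polynomial of $w$-degree at most $d_i+N/2+N^3/2-2N^3\le d_i-N^2$.

*Completing the phase.* First reset every pair once. Since $N/2+\binom N2=N^2/2$, the last inequality in (8) remains true. From now on each $\xi_e$ is a constant multiple of $t^{w_e}$. So $\deg z_i\le d_i$, and resets lower no $\deg z_i$.

Suppose that the frame is not tight. Using Lemma 10 repeatedly, find an inclusion-minimal set $\mu$ of pairs such that (4) still fails when $\alpha_e$ is replaced by $-\infty$ for $e\notin\mu$. Then $\mu$ is a matching. For some $i$, the term of $F_i$ containing $y^\mu$ has $w$-degree greater than $\deg z_i$, while the terms belonging to proper subsets of $\mu$ do not.

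Reset all pairs of $\mu$. Each $\xi_e$, $e\in\mu$, moves by an amount of degree exactly $w_e$. Hence the old polynomial $Q_i$, evaluated at the new point, has degree greater than the old $\deg z_i$. By (8), the new $Q_i$ differs there from the old one by a quantity of degree at most $d_i-N^2$, which is smaller. So $\deg z_i$ increases. After at most $N^3/2$ such improvements the frame is tight.

*Running time.* The total number of resets and tests is polynomial. Between two roundings, each $z_i$ and each $\omega(e,f)$ is obtained from stored values by a bounded number of arithmetic operations. It is therefore a quotient of Laurent polynomials with polynomially many terms, and long division gives its truncation. A reset or a doubling multiplies the largest absolute exponent by at most a constant and adds $O(q+\max|w_e|)$. So all exponents have polynomial length. □
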